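# Limits of predictive control barrier functions: Worst-case recovery time under a bound on cumulative violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control barrier function returns a system to a safe set, and its value forecasts the constraint violation incurred on the way. We determine how fast recovery can be if the realized violation may exceed no forecast by more than $\epsilon$. We consider nominal models, horizons $N\ge3$, and initial states that can reach the terminal set in $N$ steps with total violation at most $H>2\epsilon$. Over all controllers, the optimal worst-case recovery time is exactly $(N-2)\lceil H/\epsilon\rceil+2$. For linear systems with convex constraints we also find the exact value, which is $(N-2)\log_2(H/\epsilon)+O(N)$. Retuning the $N$-step problem cannot deliver this exponential gain: deterministic designs that see only $N$-step plans ending in the terminal set have optimal worst-case time $\Theta((H/\epsilon)^{(N-2)/(N-1)})$ for fixed $N$. In the convex case, a static feedback based on an infinite-horizon convex barrier function restores the logarithmic dependence.

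## I. INTRODUCTION

A predictive safety filter accepts an input only if it can be continued to a safe backup trajectory. After an unforeseen disturbance, no such trajectory may exist. Wabersich and Zeilinger [1] handle this situation by minimizing the predicted violation of tightened constraints. They prove that the optimal value is a control barrier function, and they suggest using it as a measure of safety. With a hard terminal constraint, this measure has a concrete meaning: it bounds the total violation still to come.

A user also needs to know how long recovery takes. The two concerns conflict, because a receding horizon can keep revealing maneuvers that violate less but finish later. Ignoring them means exceeding the current forecast, while following them postpones recovery. The tightening in [1] is one compromise. This paper finds the best possible one.

### A. Contributions

Let $H$ bound the initial forecast, let $\epsilon$ be the amount by which any forecast may be exceeded, and let $R=H/\epsilon>2$. For nominal models, a hard terminal constraint and $N\ge3$, we obtain the following optimal worst-case recovery times.

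| Instances | Controllers | Recovery time | Result |
|---|---|---|---|
| general | all | exactly $(N-2)\lceil R\rceil+2$ | Theorem III.1 |
| convex | all | exactly $(N-2)K^*+2$, with $K^*$ within 2 of $\log_2R$ | Theorem III.3 |
| convex | deterministic, horizon $N$ | between $R^\nu/4-1$ and $2NR^\nu$, with $\nu=\frac{N-2}{N-1}$ | Theorem III.6 |
| convex | static feedback, infinite horizon | $O(N^2\log(NR))$ | Corollary IV.2 |

The first two lower bounds apply to every input sequence, so memory and computing power do not help. They are attained by single-input linear systems with two and four states, and they remain valid for soft terminal constraints.

For general constraints, the filter of [1] with uniform tightening and a hard terminal constraint is therefore almost optimal. As the tightening tends to zero, its worst-case recovery time is within a factor $(N-1)/(N-2)$ of that of any controller respecting the same violation bound (Corollary III.2). For convex instances an exponential improvement is possible, but it requires looking beyond the horizon of the forecast.

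### B. Related work

The framework of [1] has been extended to learned approximations [2], robust and multiobjective formulations [3], and distributed systems [4]. Huang et al. [5] obtain convergence to a safe invariant set without requiring a strict decrease. These results are sufficient conditions for the stability or convergence of particular schemes. We know of no earlier lower bound on recovery time for all controllers with a given violation guarantee.

The closest earlier discussion is by Scokaert and Rawlings [6]. They treat the size and duration of violations in linear model predictive control (MPC) as competing objectives, and they observe that predicted and closed-loop behavior can differ. We quantify a worst-case version of this conflict.

Our first example has the wait-or-finish structure of Akerlof's procrastination example, as formalized by Kleinberg and Oren [7]. There, delay results from biased costs, whereas here it is forced by a guarantee. Our upper bounds use two standard MPC devices, stored feasible plans [8] and convex interpolation [9].

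### C. Notation and common definitions

We write $a_+=\max(0,a)$ element-wise, $\mathbb 1$ for the vector of ones, and $\|\cdot\|$ for a fixed $p$-norm. A set is control invariant if each of its states has an admissible input that keeps the successor in the set. A minimum over the empty set is $+\infty$.

## II. PRELIMINARIES

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathbb U,$$
with state constraints $\mathbb X=\{x:c(x)\le0\}$. The functions $f$ and $c$ are continuous and $\mathbb U$ is compact. The terminal set $\mathcal S_f=\{x:h_f(x)\le0\}\subseteq\mathbb X$, with $h_f$ continuous, is nonempty, compact and control invariant.

These data and an initial state form an *instance*. It is *convex* if $f$ is linear and $\mathbb U$, $\mathcal S_f$ and the components of $c$ are convex. The violation at $x$ is $\ell(x)=\|c(x)_+\|$. Throughout,
$$N\ge3,\qquad L=N-2,\qquad R=H/\epsilon>2 .$$

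### A. Predictive control barrier function

For $0=\Delta_0<\dots<\Delta_{N-1}$, the barrier function of [1] is
$$h_{\rm PB}(x)=\min_{u_i\in\mathbb U}\ \alpha_f h_f(x_N)_++\sum_{i=0}^{N-1}\|(c(x_i)+\Delta_i\mathbb 1)_+\|,\tag{1}$$
where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$. The filter applies the first input of a minimizer. We write $\alpha_f=\infty$ for the hard constraint $x_N\in\mathcal S_f$.

To compare designs, we need a benchmark without tuning parameters. A *$t$-plan* from $x$ is an admissible trajectory with $x_0=x$ and $x_t\in\mathcal S_f$. Plans are extended inside $\mathcal S_f$ when necessary. Define
$$V_t(x)=\min_{t\text{-plans}}\sum_{i=0}^{t-1}\ell(x_i),\qquad W_t(x)=V_t(x)-\ell(x),$$
and put $V=V_N$ and $W=W_N$. By compactness, $V_t$ is lower semicontinuous and attained when finite. It is nonincreasing in $t$, and it is convex for convex instances, as is $W_t$ for $t\ge1$. The set $\{V=0\}$ is the feasible set of the original predictive safety filter.

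### B. Overrun and recovery time

**Definition II.1.** For a trajectory, let $J(k)=\sum_{j\ge k}\ell(x(j))$. The trajectory has *overrun at most $\epsilon$* if
$$J(k)\le V(x(k))+\epsilon\qquad\text{for all }k\ge0.\tag{2}$$
Its *recovery time* $T$ is the least $t$ such that $V(x(k))=0$ for all $k\ge t$.

Equivalently, (2) requires $J(0)\le F(k)+\epsilon$ for all $k$, where
$$F(k)=\sum_{j\le k}\ell(x(j))+W(x(k))$$
is the forecast of the total violation made at time $k$.

Imposing (2) at every time is what makes $V+\epsilon$ a valid safety measure of the current state. For a static feedback, it follows automatically if it holds at $k=0$ for all initial states. If only the first forecast mattered, a controller with memory could simply execute its first plan.

For an instance with $V(x(0))\le H$, consider the least recovery time of a trajectory satisfying (2). We denote its supremum over all such instances by $T_{\rm gen}$, and its supremum over the convex ones by $T_{\rm cvx}$.

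## III. LIMITS ON THE RECOVERY TIME

We first compute $T_{\rm gen}$ and compare it with the filter (1). We then compute $T_{\rm cvx}$, and finally show that designs confined to horizon $N$ cannot approach it.

### A. General constraints

**Theorem III.1.** It holds that $T_{\rm gen}=L\lceil R\rceil+2$. This value is attained by a linear system with two states, one input and a nonconvex state constraint.

*Proof.* *a) Upper bound.* Follow a stored plan, initially an optimal $N$-plan. Replace it by an optimal $N$-plan whenever its violation after the current time $k$ exceeds $W(x(k))+\epsilon$. The sum of incurred and planned violation never increases, and after the decision at time $k$ it is at most $F(k)+\epsilon$. This proves (2).

Each replacement saves more than $\epsilon$, so there are at most $\lceil R\rceil-1$ replacements. A plan adopted at time $k$ has no violation after time $k+L+1$, so it is replaced by time $k+L$ or never. The last plan thus reaches $\mathcal S_f$ by time $L(\lceil R\rceil-1)+N=L\lceil R\rceil+2$.

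*b) Lower bound.* Let $K=\lceil R\rceil$ and choose $d>\epsilon$ with $(K-1)d<H$. Define positive prices
$$\pi_k=H-\big(\min\{\lfloor k/L\rfloor,K\}-1\big)d .$$
For $x=(y,z)$ and any $\sigma>0$, take
$$y^+=y+u,\quad z^+=z/2,\quad |u|\le1,\quad x(0)=(2,\tfrac18),\quad h_f(x)=y^2+z^2-\tfrac1{16},$$
$$c(x)=\max\{\|x\|_\infty-2,\ \omega(y)(g(z)+\sigma)\}-\sigma .$$
Here $\omega:\mathbb R\to[0,1]$ is continuous, equals one on $[\frac12,\frac32]$, and vanishes outside $(\frac14,\frac74)$. The function $g$ is continuous and positive, with $g(z(k+1))=\pi_k$ for $0\le k\le(K+1)L$.

Every path from $y>\frac32$ to $\mathcal S_f$ visits $y\in[\frac12,\frac32]$, so $V>0$ whenever $y\ge\frac12$. If $y(k)\in(\frac32,\frac52]$ and $k<KL$, consider the plan
$$y_1=\dots=y_L=2,\qquad y_{L+1}=1,\qquad y_N=0.\tag{3}$$
It gives $W(x(k))\le\pi_{k+L}$. In particular, $V(x(0))\le H$.

On a recovering trajectory, let $k+1$ be the first time with $y\le\frac32$. Then $y(k)\in(\frac32,\frac52]$ and $y(k+1)>\frac12$. If $k<KL$, then
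$$\ell(x(k+1))\ge\pi_k=\pi_{k+L}+d>W(x(k))+\epsilon,$$
which contradicts (2). Hence $T\ge k+2\ge KL+2$. ∎

This example meets the hypotheses of [1] whenever $\sigma>\Delta_{N-1}$. The sublevel sets of $c$ are compact, $c\le-\sigma$ on $\mathcal S_f$, and the input $u=-y$ makes $h_f$ a control barrier function on the unit ball.

**Corollary III.2.** Let $\Delta_i=i\delta$ and $\bar h>3\Delta_{N-1}$. Consider instances with $c\le-\Delta_{N-1}\mathbb 1$ on $\mathcal S_f$ and $h_{\rm PB}(x(0))\le\bar h$.

1. For $\alpha_f=\infty$, the filter (1) ensures $T\le\lceil\bar h/\delta\rceil$ and
$$J(k)\le h_{\rm PB}(x(k))\qquad\text{for all }k.\tag{4}$$
2. For every $\alpha_f\in(0,\infty]$, there is such an instance in which every trajectory satisfying (4) has
$$T\ge\frac{N-2}{N-1}\cdot\frac{\bar h}{\delta}-N .$$

*Proof.* 1) Let $\xi\ge0$ and $\zeta=(\xi-\delta\mathbb 1)_+$. If $\zeta\ne0$, then $\xi\ge(1+\delta/\|\zeta\|)\zeta$. Hence $\|\zeta\|\le(\|\xi\|-\delta)_+$. Applying this to each slack of the shifted plan gives
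$$h_{\rm PB}(x(k+1))\le\big(h_{\rm PB}(x(k))-\ell(x(k))-\delta\big)_+ .$$
Both claims follow, since $\ell\le V\le h_{\rm PB}$.

2) Use the preceding example with $\epsilon=\Delta_{N-1}<\sigma$ and $H=\bar h-\epsilon$. Plan (3) has cost $\ell(x(k))+\pi_{k+L}+\epsilon$ in (1). Thus $h_{\rm PB}(x(0))\le\bar h$, and (4) yields the same contradiction for $k<KL$. Therefore $T\ge L(\bar h/\Delta_{N-1}-1)+2$. ∎

### B. Convex instances

In a convex instance, a controller can finish part of a maneuver and postpone the rest. Savings on the postponed part then pay for the early part. The extent of this effect is governed by
$$P(d_1,\dots,d_K)=\frac{\prod_{j=1}^Kd_j}{\prod_{j=1}^{K-1}(d_j+d_{j+1})},\qquad e_K=\sup\Big\{P(d):d_j>0,\ \sum_jd_j=1\Big\}.$$
The function $P$ is homogeneous of degree one, and $e_1=1$.

**Theorem III.3.** Let $K^*=\min\{K\ge1:e_K\le1/R\}$. Then
$$T_{\rm cvx}=LK^*+2,\qquad \log_2R-2\le K^*\le\lceil\log_2R\rceil .$$
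This value is attained by a linear system with four states, one input, and polytopic state and input constraints.

The upper bound uses the following controller. It solves three convex programs every $L$ steps and looks $3N-5$ steps ahead.

**Algorithm 1.** Apply the first input of an optimal $N$-plan. Then, at the times $t_j=(j-1)L+1$ for $j=1,2,\dots$, proceed as follows.

1. Compute an optimal $(L+1)$-plan $x^{\rm s}$ and an optimal $(2L+1)$-plan $x^{\rm l}$ from $x(t_j)$. Set
$$m_j=W_{L+1}(x(t_j)),\qquad w_j=W_{2L+1}(x(t_j)),\qquad D_j=m_j-w_j .$$
2. If $D_j\le\epsilon$, execute $x^{\rm s}$ and remain in $\mathcal S_f$.
3. Otherwise, let $x^a=ax^{\rm s}+(1-a)x^{\rm l}$, with the inputs mixed likewise. Find the largest $a=a_j\in[0,1]$ such that
$$\phi_j(a):=\sum_{i=1}^L\ell(x_i^a)+W_{2L+1}(x_L^a)\le w_j,$$
and apply the first $L$ inputs of $x^{a_j}$.

*Proof of Theorem III.3.* The estimates for $K^*$ follow from Lemma B.1. We prove that Algorithm 1 satisfies (2), bound its number of rounds, and construct a matching instance.

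*a) Overrun.* We have $m_1\le H$. The tail of $x^a$ is an $(L+1)$-plan from $x_L^a$, so all $m_j$ and $\phi_j$ are finite. Being convex and lower semicontinuous on $[0,1]$, the function $\phi_j$ is continuous. Since $\phi_j(0)\le w_j$, the number $a_j$ exists.

Let $Q_j=\sum_{k\le t_j}\ell(x(k))+w_j$. Then $Q_1\le F(0)$, and step 3 gives $Q_{j+1}\le Q_j$. For $t_j\le k<t_j+L$, the inputs applied since $t_j$, followed by any $N$-plan from $x(k)$, form a plan of length at most $2L+1$. Hence $F(k)\ge Q_j$.

If the algorithm stops in round $K$, then $J(0)=Q_K+D_K\le F(k)+\epsilon$ for all $k<t_K+L$. For $k\ge t_K+L$, no violation occurs after time $k$. Thus (2) holds, and $T\le t_K+L+1=KL+2$.

*b) Number of rounds.* Suppose that $D_1,\dots,D_K>\epsilon$ for $K=K^*$, and let $j<K$. The short plan has no violation after step $L$, so convexity gives
$$m_{j+1}\le(1-a_j)w_j=(1-a_j)(m_j-D_j).\tag{5}$$
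Since $m_{j+1}\ge D_{j+1}>0$, we have $a_j<1$, and therefore $\phi_j(a_j)=w_j$. Convexity also gives
$$\sum_{i=1}^L\ell(x_i^{a_j})+m_{j+1}\le a_jm_j+(1-a_j)w_j=w_j+a_jD_j .$$
Subtracting $\phi_j(a_j)=w_j$ yields $\alpha_j:=D_{j+1}/D_j\le a_j$.

Put $\mu_1=1$, $\mu_{j+1}=(1-\alpha_j)\mu_j$ and $d_j=D_j/\mu_j$. By (5),
$$m_{j+1}/\mu_{j+1}\le m_j/\mu_j-d_j .$$
Together with $d_K\le m_K/\mu_K$, this shows $\sum_{j\le K}d_j\le H$. Moreover, $\alpha_j=d_{j+1}/(d_j+d_{j+1})$. Hence
$$D_K=d_1\prod_{j<K}\alpha_j=P(d_1,\dots,d_K)\le He_K\le\epsilon,$$
a contradiction.

*c) Lower bound.* Now let $K=K^*-1\ge1$. Since $He_K>\epsilon$, there are positive $d_1,\dots,d_K$ with sum less than $H$ and $P(d_1,\dots,d_K)>\epsilon$. Choose $d_0$ so large that
$$P(d_0,\dots,d_K)=\frac{d_0}{d_0+d_1}P(d_1,\dots,d_K)>\epsilon.\tag{6}$$
Let $g_0=H+d_0$ and $g_{j+1}=g_j-d_j$, so that $g_1=H$ and $g_{K+1}>0$. Set $\pi_k=g_{\min\{\lfloor k/L\rfloor,K+1\}}$ and $M=(K+1)L+N+1$. Consider the reservoir
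$$\mu^+=\mu-u,\qquad v^+=u,\qquad u\in[-1,M],\qquad(\mu(0),v(0))=(1,0).\tag{7}$$
Lemma B.2 with $\sigma=0$ adds two autonomous states and gives a convex instance in which the terminal condition is $\mu=v=0$, $\ell(x(0))=0$, and
$$\ell(x(k+1))=\pi_k\,u(k)_+\qquad(k<M).$$

Write $\mu_j=\mu(jL)$. For $j\le K$ we have $\mu_j\le M$. If $\mu_j>0$, the plan that waits $L$ steps, applies $u=\mu_j$ and then applies $u=0$ shows
$$W(x(jL))\le g_{j+1}\mu_j.\tag{8}$$
In particular, $V(x(0))\le H$.

Suppose that a trajectory satisfies (2) and has $V(x(t))=0$ at $t=(K+1)L+1$. Then $u(t-1)\le0$, and $\mu(t)$ can be brought to zero by nonpositive inputs. Hence $\mu_{K+1}\le0$. For $0\le j\le K$, the violation after time $jL$ is therefore at least
$$\sum_{i=j}^Kg_i(\mu_i-\mu_{i+1})\ge g_j\mu_j-\sum_{i=j}^{K-1}d_i\mu_{i+1}.$$
Combining this with (2) and (8) gives
$$d_j(\mu_j)_+\le G_j:=\epsilon+\sum_{i=j}^{K-1}d_i(\mu_{i+1})_+ ,$$
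which also holds trivially if $\mu_j\le0$. Thus $G_K=\epsilon$ and $G_j\le(1+d_j/d_{j+1})G_{j+1}$. Since $\mu_0=1$,
$$d_0\le\epsilon\prod_{j=0}^{K-1}\Big(1+\frac{d_j}{d_{j+1}}\Big),$$
which contradicts (6). Hence $T\ge t+1=LK^*+2$. ∎

**Remark III.4.** Softening the terminal constraint in $V$, with any weight $\alpha_f>0$, can only decrease $V$ and does not change its zero set. The lower bounds of Theorems III.1 and III.3 therefore hold for every terminal weight.

### C. Designs confined to horizon $N$

Algorithm 1 looks further ahead than the forecast it must respect. One might hope to match it by changing the slack penalty or the tightening in (1). The following class covers all such changes under a hard terminal constraint.

**Definition III.5.** A *horizon-$N$ design* is a deterministic rule that always applies the first input of some $N$-plan from the current state. It may use $H$, $\epsilon$, $f$, $\mathbb U$, $\mathcal S_f$, the state history, and the values of $c$ along all $N$-plans from present and past states. It uses no other information about $c$.

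A filter becomes such a rule once the proposed inputs and the tie-breaking are fixed.

**Theorem III.6.** Let $\nu=(N-2)/(N-1)$, and consider convex instances with $V(x(0))\le H$.

1. If a horizon-$N$ design ensures (2) on all such instances with $c\le-(\epsilon/N)\mathbb 1$ on $\mathcal S_f$, then $T\ge R^\nu/4-1$ on one of them.
2. Some horizon-$N$ design ensures (2) and $T\le2NR^\nu$ on all such instances, with no margin required.

The margin in part 1 leaves room for a constraint tightening.

*Proof.* *a) Construction for part 1.* Put
$$\sigma=\epsilon/N,\qquad\beta=2\epsilon(R/2)^{1/(L+1)},\qquad M=\lceil H/\beta\rceil+N .$$
Apply Lemma B.2 to the shift register $y(k)=(u(k-1),\dots,u(k-L-1))$ with $\mathbb U=[0,1]$ and $y(0)=(1,0,\dots,0)$. For $t\le M$, this realizes
$$c(x(t))=\sum_jC_{t,j}u(j)-\sigma,$$
where the coefficients are arbitrary for $t-L-1\le j<t$ and zero otherwise.

The terminal condition $y=0$ forces all inputs of an $N$-plan except the first to vanish. The decision $u(k)$ thus depends only on coefficients with $j\le k$, and we may choose these successively.

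Call $s_t^k=\sum_{j<k}C_{t,j}u(j)$ the amount scheduled for time $t$, and let $m_k=\sum_{t>k}s_t^k$. Start with $C_{L,-1}=H$, all other coefficients with $j<0$ equal to zero, and $E_{-1}=0$. Then $V(x(0))\le m_0=H$.

At time $k$, put $q_k=m_k-E_{k-1}-\beta$. If $q_k\le\epsilon$, stop and set all remaining coefficients to zero. Otherwise set
$$C_{t,k}=-s_t^k\quad(k<t\le k+L),\qquad C_{k+L+1,k}=q_k .$$
The input $u(k)$ then multiplies all pending amounts by $1-u(k)$ and schedules $u(k)q_k$ for time $k+L+1$. All amounts remain nonnegative. Their new total is $q_k+E_k$, where
$$E_k=(1-u(k))(E_{k-1}+\beta)\ge0.\tag{9}$$
Consequently,
$$q_0=H-\beta,\qquad q_{k+1}=q_k-\beta-s_{k+1}^{k+1}.\tag{10}$$
In particular, the construction stops by time $H/\beta$.

*b) Analysis.* Fix a time $k$ before the stop. Every plan from $x(k)$ has violation at least $q_k-N\sigma>0$, so $T>k$.

Consider also the instance in which all coefficients with $j>k$ vanish. The design makes the same decisions there up to time $k$. It subsequently incurs at least $q_k+E_k-N\sigma$, while the choice $u(k)=1$ shows $W(x(k))\le q_k$. By (2), $E_k\le2\epsilon$. Equation (9) now gives $1-u(k)\le2\epsilon/\beta$.

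Each scheduled amount starts at no more than $H$ and is multiplied by $L$ such factors before it falls due. Hence
$$s_{k+1}^{k+1}\le H(2\epsilon/\beta)^L=\beta .$$
By (10), $q_k\ge H-(2k+1)\beta$ up to and including the stop. Since $\epsilon\le\beta$, the stopping time, and hence $T$, is at least
$$\frac{H-\epsilon-\beta}{2\beta}\ge\frac12\Big(\frac R2\Big)^\nu-1\ge\frac{R^\nu}4-1 .$$

*c) Proof of part 2.* Store a plan together with upper bounds on its future violations. Initially, store an optimal plan and its exact violations.

Suppose that at time $k$ the bounds for times after $k$ sum to $W(x(k))+\epsilon(1+\lambda_k)$ with $\lambda_k>0$. Then mix the stored plan and bounds, with weight $1/(1+\lambda_k)$, with an optimal plan and its violations. Otherwise keep them and set $\lambda_k=0$. Apply the first stored input.

By convexity the bounds remain valid. Their resulting sum $m_k$ is at most $W(x(k))+\epsilon$, and mixing never increases it. This proves (2).

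Mixing at time $k$ lowers the sum by $\epsilon\lambda_k$. Every bound present at time $k$ expires by time $k+L+1$, after at most $L$ further mixings. If $r=m_k/\epsilon>1$, the inequality of arithmetic and geometric means gives
$$\frac{m_k-m_{k+L+1}}{\epsilon}\ge\sum_{i=1}^L\lambda_{k+i}+\frac r{\prod_{i=1}^L(1+\lambda_{k+i})}\ge(L+1)r^{1-\nu}-L\ge r^{1-\nu}.$$
By concavity, $r^\nu$ decreases by at least $\nu\ge\frac12$ in every such window. After at most $2R^\nu-1$ windows we have $m_k\le\epsilon$, and no further mixing occurs. Thus $T\le(N-1)(2R^\nu-1)+N\le2NR^\nu$. ∎

## IV. BARRIER FUNCTION DESIGN FOR CONVEX INSTANCES

Unlike the filter (1), Algorithm 1 uses memory. We now show that a longer prediction alone suffices for logarithmic recovery. The construction has an infinite horizon and is meant as an existence result.

Let $\Gamma=2N$ and $\rho=1-1/(2\Gamma)$, and define
$$\psi(\tau)=1+\rho\tau+\frac{(\tau-\Gamma+\frac14)_+^2}{\Gamma-\tau}\qquad(\tau<\Gamma).$$
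This function is convex and continuously differentiable. Set $\Psi(b,s)=b\,\psi(s/b)$ for $0\le s<\Gamma b$, $\Psi(0,0)=0$, and $\Psi=\infty$ elsewhere. Then $\Psi$ is convex and lower semicontinuous.

For $\gamma\in(0,1]$, minimize over admissible infinite trajectories from $x_0=x$ and real sequences $b_i,s_i$:
$$\begin{aligned}h_\gamma(x)=\min\ &b_0+(\gamma/\Gamma)s_0\\ \text{s.t. }\ &b_i\ge\ell(x_i)+b_{i+1}&&(i\ge0),\\&s_i\ge V(x_i)+\Psi(b_{i+1},s_{i+1})&&(i\ge0),\\&s_0\le\Gamma b_0 .\end{aligned}\tag{11}$$
Here $b_i$ is a budget for the remaining violation, and $s_i/b_i$ measures how late it is spent. Lateness is both penalized and capped.

**Theorem IV.1.** For a convex instance, $h_\gamma$ is convex and satisfies $V/\Gamma\le h_\gamma\le(1+\gamma)V$, and the minimum is attained when finite. If $V(x(0))<\infty$ and the first input of a minimizer is applied at every step, then
$$h_\gamma(x(k+1))\le h_\gamma(x(k))-\ell(x(k)),\tag{12}$$
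$$h_\gamma(x(k))\le h_\gamma(x(0))\exp\Big(-\frac{k-k_0}{77\Gamma^2}\Big),\qquad k_0=2\Gamma\ln\Big(1+\frac1\gamma\Big)+4\Gamma.\tag{13}$$

The proof is given in Appendix A. The rate in (13) does not depend on the relative accuracy $\gamma$, which enters only through a logarithmic delay.

**Corollary IV.2.** Given $H$ and $\epsilon$, every convex instance has a static, possibly discontinuous feedback that ensures (2) and $T=O(N^2\log(NR))$ from all states with $V(x(0))\le H$. The implied constant is absolute.

*Proof.* Use (11) with $\gamma=1/(2R)$ where $V(x)>\epsilon/\Gamma$. Elsewhere, take the least $t\le N$ with $V_t(x)\le\epsilon/\Gamma$ and apply the first input of an optimal $t$-plan. If $t=0$, remain in $\mathcal S_f$.

The second mode is never left, and $t$ decreases until it is zero. This mode therefore reaches $\mathcal S_f$ within $N$ steps, with violation at most $N\epsilon/\Gamma=\epsilon/2$.

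In the first mode, (12) gives $J(k)\le h_\gamma(x(k))+\epsilon/2$. Moreover,
$$h_\gamma(x(k))-V(x(k))\le\frac{\gamma}{1+\gamma}h_\gamma(x(0))\le\gamma H=\frac\epsilon2 .$$
This proves (2). Since $h_\gamma>\epsilon/\Gamma^2$ in the first mode, (13) shows that it is used only for $k\le k_0+77\Gamma^2\ln(2\Gamma^2R)$. ∎

## V. NUMERICAL EXAMPLE

The effect of convexity can be checked by hand. Take $N=20$, $H=1$ and $\epsilon=10^{-6}$, with price $1-(j-1)/1000$ in the $j$th block of $L=18$ steps, for $0\le j\le1000$. In the obstacle example of Theorem III.1, any crossing before block 1000 exceeds the forecast by at least $10^{-3}$. Recovery therefore takes at least $18\,002$ steps.

Now give the reservoir (7) the same prices. Remove half of its contents at each of the times $L,2L,\dots,10L$, and the rest at time $11L$. At time $jL$, the remaining violation exceeds the forecast by
$$10^{-3}\Big(2^{1-j}-\sum_{i=j+1}^{11}2^{1-i}\Big)=\frac{10^{-3}}{1024}<\epsilon .$$
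At all other times it does not exceed the forecast. Recovery takes $200$ steps.

## VI. CONCLUSION

For nominal systems with a reachable terminal set, we have determined the optimal worst-case recovery time under a bound on overrun, both for general and for convex instances. In the general case, uniform tightening with a hard terminal constraint is nearly optimal for the violation bound it provides. In the convex case recovery can be exponentially faster, but not with a deterministic design confined to horizon $N$. The sharp dependence on $N$ in Theorem III.6 and Corollary IV.2 remains open, as does a finite-horizon version of (11).

## APPENDIX

### A. Proof of Theorem IV.1

For $0\le\tau<\Gamma$, the bounds $\psi(\tau)\ge1+\rho\tau$ and $\psi'(\tau)\ge\rho$ give
$$\psi(\tau)\ge\tau+\tfrac12,\qquad\psi(\tau)+(\Gamma-\tau)\psi'(\tau)\ge\Gamma.\tag{14}$$
If $g=\Gamma-\tau<\frac14$, then $\psi(\tau)=\Gamma+(1-\rho)g+1/(16g)$. In this range,
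$$\psi(\tau)>\Gamma,\qquad\psi'(\tau)\le\frac1{16g^2}\le16(\psi(\tau)-\Gamma)^2.\tag{15}$$

*a) Bounds and existence.* Problem (11) is jointly convex in $x$ and its variables, so $h_\gamma$ is convex. Every feasible point has $\Gamma b_0\ge s_0\ge V(x)$, which gives the lower bound.

For the upper bound, take an optimal $N$-plan and set $b_i=\sum_{j\ge i}\ell(x_j)$ and $s_i=2(N-i)_+b_i$. Then $V(x_i)\le b_i$ and $\Psi(b_{i+1},s_{i+1})\le b_{i+1}+s_{i+1}$. This point is therefore feasible, and its value is $(1+\gamma)V(x)$.

Feasibility implies $0\le b_i\le b_0$ and $0\le s_i\le\Gamma b_0$. Each sublevel set of the objective is thus a closed subset of a product of compact sets, and a minimizer exists.

*b) Decrease.* Let $z_k=(b,s)$ be the pair $(b_0,s_0)$ of the minimizer used at time $k$, and let $\hat z=(\hat b,\hat s)$ be its pair $(b_1,s_1)$. The shifted solution is feasible at $x(k+1)$. Also $b\ge\hat b+\ell(x(k))$, and $s\ge\hat s$ by (14). This proves (12).

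It suffices to prove (13) while $h_\gamma$ is positive, so assume $h_\gamma(x(k+1))>0$. Then $\hat b>0$. Put
$$\tau_k=\frac sb,\qquad\hat\tau=\frac{\hat s}{\hat b}<\Gamma,\qquad a=\frac{b-\hat b}{\hat b},\qquad r_k=\ln\frac{h_\gamma(x(k))}{h_\gamma(x(k+1))}.$$
The shifted solution has value at most $2\hat b$, and $h_\gamma(x(k))$ exceeds this value by at least $a\hat b$. Together with $s\ge\Psi(\hat z)$, this gives
$$r_k\ge\ln(1+a/2),\qquad\psi(\hat\tau)\le(1+a)\tau_k.\tag{16}$$

*c) Evolution of the multiplier.* Let $\mathcal C_k$ be the convex set of pairs $(b_0,s_0)$ attainable from $x(k)$ when the last constraint of (11) is omitted. The entry $b_0$ can be increased freely in $\mathcal C_k$, so the omitted constraint satisfies Slater's condition. Let $\lambda\ge0$ be its Lagrange multiplier. Then $z_k$ minimizes $\theta_kb_0+s_0$ over $\mathcal C_k$, where $\theta_k=(1-\Gamma\lambda)/(\gamma/\Gamma+\lambda)$. The freedom to increase $b_0$ and complementary slackness give
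$$0\le\theta_k\le\Gamma/\gamma,\qquad\theta_k=\Gamma/\gamma\ \text{ if }\tau_k<\Gamma.\tag{17}$$

Any $(b',s')\in\mathcal C_{k+1}$ with finite $\Psi(b',s')$ can be preceded by the input $u(k)$. This yields the element $(\ell(x(k))+b',\,V(x(k))+\Psi(b',s'))$ of $\mathcal C_k$. Hence $\hat z$ minimizes $\theta_kb'+\Psi(b',s')$ over $\mathcal C_{k+1}$.

Write $z_{k+1}-\hat z=(\Delta b,\Delta s)$. First-order optimality of $\hat z$ and optimality of $z_{k+1}$ give
$$\theta'\Delta b+\Delta s\ge0\ge\theta_{k+1}\Delta b+\Delta s,\qquad\theta':=\frac{\theta_k+\psi(\hat\tau)}{\psi'(\hat\tau)}-\hat\tau .$$
If $\theta_{k+1}<\theta'$, then $\Delta b\ge0$ and $\Delta s\le0$, so $\tau_{k+1}\le\hat\tau$ and (17) applies. Otherwise, we bound $\theta'$ from below by (14). Thus at least one of the following holds:

- (A) $\tau_{k+1}\le\hat\tau$ and $\theta_{k+1}=\Gamma/\gamma\ge\theta_k$.
- (B) $\theta_{k+1}+\Gamma\ge(\theta_k+\Gamma)/\psi'(\hat\tau)$.

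*d) A bounded potential.* The quantity $\Phi_k=2\Gamma\ln(\theta_k+\Gamma)-4\tau_k$ lies in an interval of length $k_0$. We claim that
$$\Phi_{k+1}-\Phi_k\ge1-77\Gamma^2r_k.\tag{18}$$

Suppose first that $a\le1/(4\Gamma)$. By (14) and (16), $\hat\tau\le\tau_k-\frac14$, so $\psi'(\hat\tau)=\rho$. In case (A), $\Phi$ increases by at least one. In case (B), $\theta_k<\theta_{k+1}$, so (17) forces $\tau_k=\Gamma\ge\tau_{k+1}$. Then $\Phi$ increases by at least $2\Gamma\ln(1/\rho)\ge1$.

Suppose next that $a>1/(4\Gamma)$. Then $r_k\ge1/(9\Gamma)$. Either $\psi'(\hat\tau)=\rho<1$ or (15) applies, so (16) and Bernoulli's inequality give
$$\psi'(\hat\tau)\le(4\Gamma a)^2\le(1+a/2)^{16\Gamma}\le e^{16\Gamma r_k}.$$
In both (A) and (B), it follows that $\Phi_{k+1}-\Phi_k\ge-32\Gamma^2r_k-4\Gamma$. Since $45\Gamma^2r_k\ge5\Gamma\ge4\Gamma+1$, this proves (18).

Summing (18) gives $k\le k_0+77\Gamma^2\ln\big(h_\gamma(x(0))/h_\gamma(x(k))\big)$, which is (13). ∎

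### B. Technical lemmas

**Lemma B.1.** For $K\ge2$, it holds that $2^{-K-2}\le e_K\le2^{-K}$.

*Proof.* Write
$$P(d)=2^{1-K}\sqrt{d_1d_K}\prod_{j=1}^{K-1}\frac{2\sqrt{d_jd_{j+1}}}{d_j+d_{j+1}} .$$
If $\sum_jd_j=1$, then $\sqrt{d_1d_K}\le\frac12$. Every factor of the product is at most one, which gives the upper bound.

For the lower bound, take $d_j=1/(2i(i+1))$ with $i=\min\{j,K+1-j\}$. Then $\sum_jd_j\le1$ and $d_1=d_K=\frac14$. The factors different from one equal $\sqrt{1-(i+1)^{-2}}$, and each $i\ge1$ occurs at most twice. Their product is at least $\prod_{i\ge1}(1-(i+1)^{-2})=\frac12$. ∎

**Lemma B.2.** Consider $y^+=Ay+Bu$ with a given $y(0)$ and a compact interval $\mathbb U\ni0$. Let $\sigma\ge0$, and let $C_0,\dots,C_M$ be row vectors. There is a convex instance with state $x=(y,z)$, autonomous $z\in\mathbb R^2$, polytopic $\mathbb X$ and $\mathcal S_f=\{0\}\times Z$ such that $c\le-\sigma$ on $\mathcal S_f$ and, along every admissible trajectory,
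$$z(k)\in Z\quad(k\ge0),\qquad c(x(k))=C_ky(k)-\sigma\quad(k\le M).$$
Only $c$ depends on the vectors $C_k$.

*Proof.* Let $z^+=\operatorname{diag}(\frac12,\frac14)z$ and $z(0)=(1,1)$. The set $Z=\{z:z_1^2\le z_2\le z_1\}$ is compact, convex and invariant, and it contains $z(0)$. The affine functions
$$\chi_j(z)=z_2-2^{1-j}z_1+4^{-j}$$
are nonnegative on $Z$ and satisfy $\chi_j(z(k))=(2^{-k}-2^{-j})^2$. For $\Lambda\ge1$, set
$$c(x)=\max\Big\{\|x\|_\infty-\Lambda,\ \max_{0\le j\le M}\big(C_jy-\Lambda\chi_j(z)\big)\Big\}-\sigma .$$
Then $\mathbb X$ is a polytope and $c\le-\sigma$ on $\mathcal S_f$, which is invariant under $u=0$. The states reachable by time $M$ form a bounded set. For sufficiently large $\Lambda$, the maximum at time $k\le M$ is therefore attained by the term $j=k$. ∎
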